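# Indigestible Experts: Under Noisy Attention, One Extra Layer Can Take Nearly Linearly Many Tokens to Explain

Claude

*Autonomous unpublished manuscript*

## Abstract

Small language models are trained on traces written by deeper experts, and they often cannot follow them. A natural remedy is to have the expert write a simpler trace. We prove that this trace may have to be almost as long as the question. Our setting is softmax transformers with arbitrary weights, in which every attention sum carries a small independent relative error. For every constant $L\ge2$ and $\varepsilon>0$, we give an explicit task on $n$-bit questions that an $(L+1)$-layer expert answers in one token. For some $\delta>0$, no $L$-layer student with width at most $n^{\delta}$ and noise at least $n^{-\delta}$ can soundly check this answer from a trace of $n^{1-\varepsilon}$ tokens. This holds even if the student may interrogate an all-powerful tutor. Within that length budget, no training method lifts such a student noticeably above guessing. The bound is nearly tight, since $O(n)$ tokens suffice for every constant-depth expert. We also identify two ways around it. A two-layer student can referee a polylogarithmic debate between competing experts. With $O(\log n\log\log n)$ bits of precision, it can check our task through a polylogarithmic dialogue with one tutor.

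## 1 Introduction

Reasoning ability is commonly passed from a large model to a small one through traces. The student imitates them in supervised fine-tuning (SFT), or uses them as hints during reinforcement learning. This transfer is unreliable, and small models can get worse after training on a strong reasoner [2].

Zhang et al. [1] trace the difficulty to depth. In their motivating scenario, the expert is $K$ times deeper and the student needs $K$ tokens to express each expert token. They model the gap by limiting the jump size of a Markov chain, and their algorithm BREAD closes it with rollouts branched from expert prefixes. They leave open the case of a student that cannot follow even the full solution, and suggest asking the expert for more digestible traces.

This raises two questions about transformers themselves. How many student tokens does one expert token cost? Can a cooperative expert always lower that cost by explaining better? A deep looped model can compress a chain of thought [3], but this gives no bound on the cost of expanding a deep computation.

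We use a weak notion of digestibility. The student need not discover or reproduce the trace. It only has to accept a good argument for a true claim and reject all arguments for a false one. Even this can take nearly linear length when the student is one layer short.

**Contributions:** All results are for transformers whose attention sums carry relative noise. The lower bounds assume constant depth, with width and inverse noise at most a small power of $n$.

- **No digestible trace.** One token of an $(L+1)$-layer expert can take $n^{1-\varepsilon}$ tokens to explain to an $L$-layer student (Theorem 1). The bound allows interaction, pause tokens, bidirectional attention and hints placed before the question. It needs no bound on the weights and no complexity conjecture.
- **Consequences for training.** The cost is paid at every expert step. With a smaller length budget, rollouts from every expert anchor do essentially no better than guessing, for all weights (Corollary 1).
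- **What restores digestibility.** A linear-length trace suffices for every constant-depth expert (Proposition 1). A short debate between two experts also suffices (Theorem 2). On our task, higher precision makes a single interactive tutor effective (Proposition 2), so Theorem 1 needs its noise assumption.

Section 2 gives the model and the main theorem, and Section 3 gives its consequences and the positive results. Sections 4 and 5 cover related work and limitations. Proofs are in the appendices.

## 2 Main Result: Short Digestible Traces Need Not Exist

### 2.1 Theoretical Insights into Noise, Depth, and Explanations

**Noisy attention is sampling:** Perturb the logits of a head by Gumbel variables and take the maximum. The result is the logarithm of the attention sum plus noise of a known law. A few such reads can be converted into the same logarithm plus *Gaussian* noise, with exponentially small error. A noisy softmax layer therefore acts as one hard-attention layer with more heads.

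**One layer is one level of objections:** Consider a claim about what a position reads at layer $\ell$. It is false exactly when some true fact about layer $\ell-1$ refutes it, such as another position having a higher score. The questions on which an $L$-layer student behaves in a given way are thus recognized by a circuit of depth exactly $L$, with an AND gate on top. A longer dialogue produces more such circuits, but not deeper ones.

**Why an explanation does not help:** Our task asks whether every block of the question satisfies a depth-$L$ formula with an OR gate on top. A short dialogue selects one circuit from a small family. For most blocks, this circuit still accepts when the block is replaced by a fresh *true* block. It has the wrong shape to distinguish true blocks from false ones, so it also accepts a fresh *false* block. The same explanation then convinces the student of a false claim.

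### 2.2 Formal Guarantees under a Noisy Attention Model

**Setting and assumptions:** An *$(L,W,\sigma)$-transformer* has $L$ layers, width $W$ and noise level $\sigma\in(0,1]$. It has at most $2^W$ positions, and its tokens and hidden states are $W$-bit strings. The state $h_i^0$ is determined by $i$ and the token at $i$. For $\ell=1,\dots,L$ and $a=1,\dots,W$,

$$
S_{\ell,i,a}=\sum_{j\text{ visible from }i}\phi_{\ell,a,i,j}\big(h_i^{\ell-1},h_j^{\ell-1}\big),\qquad
h_i^{\ell}=\psi_{\ell,i}\Big(h_i^{\ell-1},\big(S_{\ell,i,a}\,e^{\sigma \xi_{\ell,i,a}}\big)_{a\le W}\Big).
\tag{1}
$$

Here $\phi\ge0$ is arbitrary, $\psi$ is an arbitrary measurable map, and the $\xi$'s are independent standard Gaussians.

A softmax head of dimension $d$ uses $2d+1$ such sums: its denominator, and the positive and negative parts of each coordinate of its numerator. Masks, positional encodings, normalization and MLPs are absorbed into $\phi$ and $\psi$. Roughly, each sum is known to $\log(1/\sigma)$ significant bits.

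**Dialogues:** On a question $x\in\{0,1\}^n$, a student and a tutor produce tokens $y_1,\dots,y_m$. The tokens so far determine who speaks next. The *tutor* is any randomized strategy that sees $x$ and the dialogue.

Each student position has a *stage* $r\in\{1,\dots,m\}$ and sees the positions of stage at most $r$. Its token is a function of $y_{<r}$ and of one bit of $x$, whose index may depend on $y_{<r}$. When the student speaks at turn $r$, it samples $y_r$ from a distribution determined by the last-layer state of a designated stage-$r$ position $o_r$.

An ordinary decoder places $x$ at stage 1 and $y_r$ at stage $r+1$. The definition also permits repeating the question, rerunning a bidirectional model at each turn, and adding fixed prompt or pause tokens. None of these counts toward $m$. A written trace is a dialogue in which the tutor speaks first. A chain of thought is one in which the tutor is silent.

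**Definition 1 (Checking).** A student *checks* $f:\{0,1\}^n\to\{0,1\}$ with $m$ tokens if its last token is a verdict and the following hold.

- If $f(x)=1$, some tutor makes it accept with probability at least $2/3$.
- If $f(x)=0$, every tutor makes it accept with probability at most $1/3$.

**The task:** Fix $L\ge2$. Let $g:\{0,1\}^k\to\{0,1\}$ be the depth-$L$ Sipser formula of [4], dualized if necessary so that its top gate is OR. It is an explicit read-once formula with alternating levels of AND and OR gates. It exists for infinitely many $k$, which we call *admissible*. Split a question of length $n=kM$ into blocks $x_1,\dots,x_M$, and set

$$F(x)=g(x_1)\wedge\dots\wedge g(x_M).$$

Let $\mu_b$ be uniform on $g^{-1}(b)$. A *true question* $x$ has independent blocks drawn from $\mu_1$. Its *corruption* $x^\circ$ is obtained by redrawing one uniformly chosen block from $\mu_0$. Thus $F(x)=1$ and $F(x^\circ)=0$.

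**Lemma 1 (Success of the expert).** *A causal softmax transformer with $L+1$ layers, one head per layer and width $O_L(\log n)$ outputs $F(x)$ as its first token. Its error probability is $n^{-\omega(1)}$ on every question and at every noise level $\sigma\le1$.*

Fix a student and a tutor. Let $d(x,x')$ be the total variation distance between two dialogues. In the first, both parties receive $x$. In the second, the tutor receives $x$ and the student receives $x'$.

**Theorem 1 (No digestible trace).** *For each $L\ge2$ there are $C,c>0$ with the following property. Let $k$ be admissible and $n=kM$. Let the student be an $(L,W,\sigma)$-transformer with*

$$\max\{W,1/\sigma\}\le k^{1/(48L)}.\tag{2}$$

*Then, for every tutor and every dialogue length $m$,*

$$\mathbb E\,d(x,x^\circ)\le C\Big(\frac{mk^2}{n}+k^{-c}\Big).$$

*In particular, once $k$ is large enough in terms of $L$, checking $F$ requires $m\ge n/(6Ck^2)$ tokens.*

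Informally, one can falsify the question behind the tutor's back and the conversation will almost always proceed unchanged. The student raises the same doubts, hears the same replies and reaches the same verdict.

To obtain the bound in the abstract, take $a=\lceil3/\varepsilon\rceil$, $n=k^a$ and $\delta=1/(48La)$. Condition (2) becomes $W,1/\sigma\le n^\delta$, and every dialogue with $m\le n^{1-\varepsilon}$ has $\mathbb E\,d(x,x^\circ)\le n^{-\Omega(1)}$. The student may therefore be exponentially wider than the expert and far more precise.

The checking bound also applies to a noiseless student whose guarantees survive all perturbations of its sums by factors in $[e^{-\eta},e^{\eta}]$, provided $\sigma=\eta/(3W)$ satisfies (2). Indeed, all $|\xi_{\ell,i,a}|$ are at most $3W$ except with probability $O(L2^{-W})$.

## 3 Implications for Training Small Models

### 3.1 Limitations of SFT, Reinforcement Learning, and Expert Anchors

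Consider a problem made of $T$ independent instances of $F$, each of length $n$. Each instance is a true question or a corrupted one with equal probability. The expert of Lemma 1 writes the $T$ answers using one token each.

An *anchor at step $t<T$* gives the student a hint computed from the first $t$ instances. The hint may be the expert's prefix or any expansion of it that fits in the context. It is not charged to the length budget.

**Corollary 1 (Failure from every anchor).** *Suppose an $L$-layer student satisfies (2) and generates $m$ tokens from an anchor at step $t$. The expected fraction of the remaining answers that it gets right is at most*

$$\frac12+C\Big(\frac{m}{T-t}\cdot\frac{k^2}{n}+k^{-c}\Big).$$

*It gets all of them right with probability at most $2^{-(T-t)}+C\big(mk^2/n+(T-t)k^{-c}\big)$.*

For large $k$, a constant advantage over guessing thus requires $\Omega(n/k^2)$ student tokens *per expert token*, although the depth ratio is only $1+1/L$. The corollary holds for all weights, so it covers any model produced by SFT, reinforcement learning or BREAD. Anchors can help a student find a solution within its length budget, but here no such solution exists.

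### 3.2 What Makes an Expert Digestible

**A long trace:** The student can write down the expert's hidden states one by one.

**Proposition 1.** *Suppose an $(L',W,\sigma)$-transformer on $N$ positions emits one token. Then a $(2,O(W+\log L'),\sigma)$-transformer emits a token with the same law after $L'N$ intermediate tokens.*

For $N=n$ and constant $L'$, this is $O(n)$ tokens, which nearly matches Theorem 1.

**A second expert:** In a *debate*, two tutors defend opposite answers and the student declares a winner. The reduction behind the lower bound gives a short debate for every expert in our model.

**Theorem 2 (Success of debate).** *Suppose an $(L',W,\sigma)$-transformer with $W\ge\log_2 n$ outputs $f(x)$ as its first token, with probability at least $0.9$ for every $x$. Then there is a debate with $L'+1$ debater messages, refereed by a two-layer student at any noise level, in which the defender of $f(x)$ can win with probability at least $0.8$ against every opponent. The student's width and the total number of bits exchanged are $\mathrm{poly}(L',W,1/\sigma)$.*

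For $F$, a second tutor thus reduces the length from $n^{1-\varepsilon}$ to $\mathrm{polylog}\,n$.

**More precision:** With sufficiently accurate sums, the student can run an algebraic proof system.

**Proposition 2.** *A two-layer student of width $\mathrm{polylog}\,n$ and noise level $\sigma=n^{-O(\log\log n)}$ checks $F$ interactively with $\mathrm{polylog}\,n$ tokens.*

For students of polylogarithmic width and $n=k^a$, the precision at which short tutoring becomes possible on this task therefore lies between $\Omega(\log n)$ and $O(\log n\log\log n)$ bits.

## 4 Related Work

**Depth and chain of thought.** Intermediate tokens increase the power of transformers [11, 12], and their number gives a strict hierarchy [14]. Chen, Peng and Wu [6] separate $L$ from $L+1$ layers for decoders without noise, but their lower bound is for models that answer immediately. Yang, Cadilhac and Chiang [13] prove another depth hierarchy without intermediate tokens. Lower bounds on chain length are known for one layer [9, 10] and for hard attention [8]. He et al. [15] study whether a shallow computation can imitate a successful chain. Theorem 1 separates adjacent depths in the presence of nearly linear traces. It also applies to checking and interaction, which can be much easier than generation.

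**Precision and circuits.** Hard-attention and constant-precision transformers have constant-depth circuit simulations [7, 11], and precision is known to affect expressivity [16]. We need a simulation of noisy softmax that spends exactly one circuit level per layer. It combines the Gumbel-max identity [23] with the Poisson construction of an exponential Bernoulli factory [24]. The two circuit results we use are the average-case depth hierarchy [4], which extends Håstad's theorem [22], and the criticality bound [5]. Bounding how many highly sensitive points a circuit can accept goes back to Paturi, Pudlák and Zane [21].

**Weak verifiers.** Kirchner et al. [17] train strong models to write solutions that small models can check. Debate was proposed in [18] and developed in [19]. Theorem 2 applies the standard correspondence between debate and alternation to our simulation. Replaying an honest prover on a slightly altered input is the idea behind the oracle separation of Fortnow and Sipser [20]. Their verifier reads few input bits, whereas ours aggregates the whole question in every layer. Proposition 2 is an application of the protocol of Goldwasser, Kalai and Rothblum [25].

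## 5 Discussion and Limitations

Under noisy attention, the worst-case cost of digesting an expert token is governed by the length of the question, even when the depth gap is one layer. Rewriting the trace or answering the student's questions does not remove this cost.

The task is synthetic and the exponents are not optimized, so the bounds are asymptotic. They do not say how often such steps occur in practice. A student that trusts its tutor can still copy an answer, since the results concern checking it or producing it unaided. The students in Section 3.2 use the arbitrary position-wise maps allowed by (1), and we make no claim that training finds them. Finally, we do not cover students that depend on exact arithmetic or on one particular deterministic rounding rule. Proposition 2 shows that the interactive bound fails at high precision, and our argument does not settle the case of written traces there.

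---

# Supplementary Material

Appendix A converts a noisy transformer into a layered circuit. Appendices B and C prove the results of Sections 2 and 3.

## A From Noisy Softmax to Layered Circuits

### A.1 Simulating one noisy sum

Let $w_j\ge0$ have sum $S>0$, and let $G_j$ be independent standard Gumbel variables. Then

$$\Pr\big[\max_j(\ln w_j+G_j)\le z\big]=\prod_j\exp(-w_je^{-z})=\exp(-Se^{-z}).\tag{3}$$

The maximum is therefore distributed as $\ln S$ plus a standard Gumbel variable.

**Lemma 2.** *For $\sigma\in(0,1]$ and $\kappa\ge4$, there are $R=O(\kappa^4/\sigma^2)$ and a randomized map $\Phi$ with the following property. For every $\theta\in\mathbb R$, if $Y_1,\dots,Y_R$ are independent copies of $\theta$ plus a standard Gumbel variable, then $\Phi(Y_1,\dots,Y_R)$ is within $O(e^{-\kappa})$ of $\mathcal N(\theta,\sigma^2)$ in total variation.*

**Proof.** Put $\eta=\sigma/(2\kappa)$. An *estimate* $X$ is the mean of $O(\kappa/\eta^2)$ fresh samples, minus Euler's constant. The Gumbel law is sub-exponential, so by Bernstein's inequality we can ensure

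$$\mathbb EX=\theta,\qquad \mathbb E(X-\theta)^2\le\eta^2,\qquad \Pr[|X-\theta|>\eta]\le e^{-2\kappa}.$$

Draw an estimate $X_0$ and condition on it. At a cost of $e^{-2\kappa}$, assume $|X_0-\theta|\le\eta$. Set $\Delta=(\theta-X_0)/\sigma$, so that $|\Delta|\le1$.

Repeat the following trial. Draw $z\sim\mathcal N(0,1)$ and reject if $|z|>\kappa$. Otherwise draw $J\sim\mathrm{Poisson}(2)$ and fresh estimates $X_1,\dots,X_J$. Accept with probability

$$\prod_{j=1}^J\mathrm{clip}_{[0,1]}\Big(\frac12+\frac{z(X_j-X_0)}{2\sigma}\Big).$$

At the first acceptance, output $X_0+\sigma z$.

Clipping changes a factor by at most $(|X_j-\theta|-\eta)_+/(4\eta)$. By Cauchy–Schwarz, this has expectation at most $e^{-\kappa}$. Each factor thus has mean $q=(1+z\Delta)/2+\beta(z)\in[0,1]$, where $|\beta(z)|\le e^{-\kappa}$. Given $z\in[-\kappa,\kappa]$, the acceptance probability is

$$\mathbb E\,q^J=e^{2(q-1)}=\exp\big(z\Delta-1+2\beta(z)\big)\ge e^{-2}.$$

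The accepted $z$ has density proportional to $\exp(-(z-\Delta)^2/2+2\beta(z))$ on $[-\kappa,\kappa]$. It is within $O(e^{-\kappa})$ of $\mathcal N(\Delta,1)$, so the output is equally close to $\mathcal N(\theta,\sigma^2)$.

Each trial accepts with probability at least $e^{-2}/2$. Except with probability $O(e^{-\kappa})$, there are $O(\kappa)$ trials and their Poisson counts sum to $O(\kappa)$. Output $0$ if this budget is exceeded. The total number of samples is $O(\kappa^2/\eta^2)=O(\kappa^4/\sigma^2)$. ∎

### A.2 Simulating the network

**Lemma 3.** *Let $\kappa\ge4$. Every $(L,W,\sigma)$-transformer has a simulator that is deterministic given a random seed $\omega$ and satisfies the following, with $B=O(W^2\kappa^4/\sigma^2)$.*

1. *For every question and every tutor behavior, the simulated dialogue is within $O(LW2^We^{-\kappa})$ of the real one in total variation.*
2. *Fix $\omega$ and the dialogue tokens $y$. On each question, every position $i$ has a $B$-bit view at each layer $\ell$, which determines $h_i^\ell$. Views at stage $r$ depend on $y$ only through $y_{<r}$.*
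3. *A claim at layer $\ell$ asserts that a given position has a given view. The truth of a layer-0 claim depends on at most one bit of the question. For $\ell\ge1$, there is a refutation relation, independent of the question, such that a layer-$\ell$ claim is true if and only if no true layer-$(\ell-1)$ claim refutes it.*

**Proof.** Replace each sum in (1) by $R$ *reads*. Read $\rho$ of position $i$ selects the visible position $j_\rho$ that maximizes

$$\ln\phi_{\ell,a,i,j}(h_i^{\ell-1},h_j^{\ell-1})+G_{\rho,j}.$$

Each read has its own independent Gumbel variables, and ties go to the smallest index. If the maxima are $-\infty$, the simulated noisy sum is $0$. Otherwise, apply $\Phi$ to the $R$ maxima and exponentiate. The seed consists of all Gumbel variables, the coins of $\Phi$, and the coins used to sample tokens.

Process the sums by stage and then by layer. The randomness of each sum is independent of everything computed before it. By (3) and Lemma 2, its simulation can be coupled with the real noisy sum except with probability $O(e^{-\kappa})$. There are at most $LW2^W$ sums, which proves part 1.

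The layer-0 view of $i$ is $h_i^0$. For $\ell\ge1$, the view lists $h_i^{\ell-1}$ and the pairs $(j_\rho,h_{j_\rho}^{\ell-1})$ for all $WR$ reads. It has at most $W+2W^2R$ bits. Given $\omega$, it determines all the maxima and hence $h_i^\ell$. Positions see only their own and earlier stages, which completes part 2.

For part 3, a layer-0 view depends on one token and hence on at most one question bit. Now consider a layer-$\ell$ claim $(i,v)$, where $v$ lists only positions visible from $i$. Let $(j,v')$ be a layer-$(\ell-1)$ claim, and let $h'$ be the state determined by $v'$. Say that $(j,v')$ *refutes* $(i,v)$ in either of two cases.

- The view $v$ lists a state for $j$ that differs from $h'$. This includes the case $j=i$.
- Position $j$ is visible from $i$ and, with state $h'$, beats the listed winner of some read. Scores are computed using the states that $v$ lists for $i$ and for that winner.

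No true claim refutes the true view. Conversely, suppose no true claim refutes $(i,v)$. The first case shows that all listed states are correct. The second then shows that all listed winners are correct. Hence $v$ is the true view. ∎

## B Proofs in Section 2

In this appendix, implicit constants may depend on $L$. Circuits have alternating levels of unbounded fan-in AND and OR gates, with literals or constants as inputs. Size is the number of gates. We use two published results.

**Fact 1** ([4], Theorem 7). *For fixed $L\ge2$ and large admissible $k$, every depth-$L$ circuit with top gate AND and size at most $2^{k^{1/(6(L-1))}}$ agrees with $g$ on at most a $\frac12+\gamma$ fraction of inputs, where $\gamma=k^{-\Omega(1)}$.*

Applying Fact 1 to constant circuits gives $|\Pr[g=1]-\frac12|\le\gamma$. For a circuit $D$ as in Fact 1, put $a_b=\Pr_{\mu_b}[D=1]$. Its agreement with $g$ is at least $(a_1+1-a_0)/2-\gamma$. Therefore

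$$\Pr_{\mu_0}[D=0]\le\Pr_{\mu_1}[D=0]+4\gamma.\tag{4}$$

**Fact 2** ([5], Theorem 1.1, after unfolding the circuit into a formula). *For fixed $L$ and $S\ge2$, there is $1\le\lambda=O((\log S)^{L-1})$ such that the following holds for every depth-$L$ circuit of size at most $S$. Leave each variable free independently with probability $p$, and fix the others uniformly. For every integer $q\ge1$, the restricted function has decision-tree depth at least $q$ with probability at most $(p\lambda)^q$.*

### B.1 A small family of circuits ignores most blocks

**Lemma 4.** *Let $x$ have $M$ independent blocks with arbitrary laws. Let $\tilde x^u$ be $x$ with block $u$ redrawn from its own law. Let $\mathcal C$ be a family of at most $2^b$ depth-$L$ circuits of size at most $S$, where $b$ is an integer. For every map $x\mapsto C_x\in\mathcal C$,*

$$\sum_{u=1}^M\Pr\big[C_x(\tilde x^u)\ne C_x(x)\big]\le8\lambda(b+3).$$

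**Proof.** Draw two independent copies of every block, and condition on them. Let a uniform $z\in\{0,1\}^M$ select one copy of each block. This produces $x$, and flipping $z_u$ produces $\tilde x^u$. Each bit of $x$ is now a constant or a literal in $z$. Every $C\in\mathcal C$ thus becomes a circuit in $z$ with no greater depth or size.

Let $s(C,z)$ count the coordinates whose flip changes $C(z)$. Form a restriction from $z$ by freeing each coordinate with probability $p=1/(2\lambda)$. Suppose $s(C,z)\ge8\lambda q$ for an integer $q\ge1$. The number of free sensitive coordinates is binomial with mean at least $4q$. By Chebyshev's inequality, it is at least $q$ with probability at least $1/2$. In that event, the restricted function has decision-tree depth at least $q$. Fact 2 now gives

$$\Pr_z[s(C,z)\ge8\lambda q]\le2^{1-q}.$$

A union bound over $\mathcal C$ yields

$$\mathbb E_z\max_{C\in\mathcal C}s(C,z)\le8\lambda\sum_{q\ge0}\min\{1,2^{b+1-q}\}=8\lambda(b+3).$$

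This bounds the expected sensitivity of $C_x$, however it is selected. Averaging over the copies finishes the proof. ∎

### B.2 Proof of Theorem 1

We prove a slightly more general statement, which also gives Corollary 1.

**Lemma 5.** *Assume (2). Let $x$ have any number of independent $k$-bit blocks, and let $U$ be a set of blocks that have law $\mu_1$. For $u\in U$, let $x^u$ be $x$ with block $u$ redrawn from $\mu_0$. Then*

$$\sum_{u\in U}\mathbb E\,d(x,x^u)\le C\big(mk+|U|k^{-c}\big).$$

**Proof.** We may assume $k$ is large, since otherwise the bound holds by increasing $C$. Put $\Lambda=k^{1/(48L)}$ and apply Lemma 3 with $\kappa=3\Lambda$. The views have $B=O(\Lambda^8)$ bits. The simulation error is $\zeta=O(\Lambda2^\Lambda e^{-3\Lambda})=k^{-\omega(1)}$. Fix the seed and the tutor's coins.

*Step 1: records define circuits.* The *record* of a run consists of its dialogue $y$ and the layer-$L$ views of $o_1,\dots,o_m$. There are at most $2^{m(W+B)}$ records.

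For a record $\tau$, hardwire its dialogue into the simulator. Let $C_\tau(x')=1$ if all $m$ recorded views are the true views on question $x'$. By Lemma 3, the truth of a layer-$\ell$ claim is a NOR of the truths of layer-$(\ell-1)$ claims. Layer-0 claims are literals or constants. The conjunction of the $m$ recorded claims is a single NOR of layer-$(L-1)$ claims.

Thus $C_\tau$ has $L$ levels of NOR gates. By De Morgan's laws, it is a depth-$L$ circuit with top gate AND. Each level has at most $2^{W+B}$ gates, so a common size bound $S$ satisfies

$$\log S=O(\Lambda^8)=O\big(k^{1/(6L)}\big).\tag{5}$$

This bound does not depend on $m$, and for large $k$ it is within the range of Fact 1.

*Step 2: acceptance reproduces the dialogue.* Let $C_x$ be the circuit of the record obtained when both parties receive $x$. Then $C_x(x)=1$. Suppose $C_x(x')=1$, and give $x$ to the tutor and $x'$ to the student.

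We show by induction that the dialogue is unchanged. Suppose the two runs agree before turn $r$. If the tutor speaks, it has the same question, history and coins. If the student speaks, the view of $o_r$ is the recorded one, because that view depends on the dialogue only through $y_{<r}$. The view and the seed determine the token. The runs therefore agree at turn $r$.

*Step 3: replacing a true block by a true block.* By (5), $\lambda=O(\Lambda^{8(L-1)})$. Lemma 4 gives

$$\sum_{u\in U}\Pr[C_x(\tilde x^u)=0]\le8\lambda\big(m(W+B)+3\big)=O(m\Lambda^{8L})=O(mk).$$

*Step 4: replacing it by a false block.* Fix $x$ and $u\in U$. Fix all inputs of $C_x$ outside block $u$ to their values in $x$. The result is a circuit on $k$ bits to which (4) applies. The redrawn block is independent of this circuit, so

$$\Pr[C_x(x^u)=0\mid x]\le\Pr[C_x(\tilde x^u)=0\mid x]+4\gamma.$$

By Steps 2–4, the probabilities that the two simulated dialogues differ sum over $u\in U$ to at most $O(mk)+4\gamma|U|$. Averaging over the seed and the tutor's coins gives a coupling of these dialogues. Returning to the real student costs $2\zeta$ for each $u$. This proves the lemma. ∎

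For Theorem 1, take all $M=n/k$ blocks to have law $\mu_1$ and divide by $M$.

Suppose now that the student checks $F$. Choose a tutor that achieves acceptance probability at least $2/3$ on every question with $F(x)=1$. Its behavior on $x$ is also a possible tutor strategy on $x^\circ$, where the acceptance probability is at most $1/3$. Hence $d(x,x^\circ)\ge1/3$. Once $Ck^{-c}\le1/6$, this forces $m\ge n/(6Ck^2)$. ∎

### B.3 Proof of Lemma 1

Order the leaves of $F$ so that the leaves below each gate form an interval. Layer $\ell$ will store the value of each height-$\ell$ gate at the last position of its interval.

Let $c_\ell(j)\in\{\pm1\}^{\lceil\log_2n\rceil}$ name the height-$\ell$ ancestor of leaf $j$. These codes are supplied by the positional encoding. Set $f_j=1$ if $j$ stores a height-$(\ell-1)$ node whose value forces its parent, meaning $1$ under OR or $0$ under AND. Otherwise set $f_j=0$. Use a causal head with values $f_j$ and logits

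$$3\ln n\cdot\big(\langle c_\ell(i),c_\ell(j)\rangle+f_j\big).$$

Let $i$ store a height-$\ell$ gate, and normalize the weight of an unflagged position in its interval to $1$. Flagged positions inside the interval have weight $n^3$. All positions outside it have weight at most $n^{-3}$. The head outputs at least $1/2$ if some child forces the gate, and at most $n^{-2}$ otherwise. Thresholding at $1/n$ determines the gate's value.

Noise multiplies the output by $e^{\sigma(\xi-\xi')}$. It changes the decision with probability at most $2\exp(-\ln^2(n/2)/4)$. A union bound over positions and layers gives error $n^{-\omega(1)}$. After $L+1$ layers, the last position holds $F(x)$.

For $T$ instances, use the same construction with $Tn$ in place of $n$. The root of instance $s$ is evaluated at the position that emits the $s$-th token. ∎

## C Proofs in Section 3

### C.1 Proof of Corollary 1

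Condition on the first $t$ instances and the hint, which become fixed tokens. Let $b=(b_s)_{s>t}$ be the remaining answers, and let $P_b$ be the law of the student's output given $b$. Define

$$\epsilon_s=\mathbb E_b\,\mathrm{TV}\big(P_{b:\,b_s\leftarrow1},\,P_{b:\,b_s\leftarrow0}\big).$$

Redrawing a uniform block of a true instance from $\mu_0$ gives a corrupted instance. By convexity of total variation,

$$\epsilon_s\le\frac2M\,\mathbb E\Big[\mathbf 1\{b_s=1\}\sum_{u\text{ in instance }s}d(x,x^u)\Big].$$

Given $b$ and the locations of the false blocks, all blocks are independent. Apply Lemma 5 with a silent tutor, taking $U$ to be the blocks of the true instances. This gives

$$\sum_{s>t}\epsilon_s\le2C\big(mk^2/n+(T-t)k^{-c}\big).$$

Answer $s$ is correct with probability at most $(1+\epsilon_s)/2$, which proves the first bound.

For the second, let $b'$ be an independent copy of $b$. A sample from $P_{b'}$ equals $b$ with probability at most $2^{-(T-t)}$. Changing $b$ to $b'$ one coordinate at a time shows that $\mathbb E\,\mathrm{TV}(P_b,P_{b'})\le\frac12\sum_s\epsilon_s$. ∎

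### C.2 Proof of Proposition 1

Multiplicative noise preserves whether a sum is zero. A position can therefore copy a bit from a specified visible position using one sum, at any noise level. We use this in all three remaining proofs.

The student keeps the expert's $N$ input positions and writes the states $h_i^\ell$ as tokens, in order of increasing $\ell$. Every position retains its own token in its state. To write $h_i^\ell$, the first layer copies $h_i^{\ell-1}$. The second layer forms the sums (1) over the positions holding the states $h_j^{\ell-1}$, and applies $\psi_{\ell,i}$. These sums receive the same noise law as the expert's. After $L'N$ tokens, the student copies the expert's final state and samples from its output distribution. ∎

### C.3 Proof of Theorem 2

Apply Lemma 3 to the expert with $\kappa=O(W+\log L')$, chosen so that the simulation error is at most $0.05$. The views have $B=\mathrm{poly}(W,\log L',1/\sigma)$ bits, and the simulator errs with probability at most $0.15$.

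As in Newman's argument [27], Hoeffding's inequality and a union bound over all $2^n$ questions give a list of $O(n)$ seeds such that, on each question, at least $80\%$ of them yield the correct answer. The student opens the debate by announcing a uniform index into this list.

The first debater makes a layer-$L'$ claim about the output position. Its view must yield the answer that this debater defends. The debaters then alternate, each refuting the previous claim by a claim one layer lower. A debater who makes no legal move loses. If layer 0 is reached, the author of the last claim wins exactly when that claim is true.

By Lemma 3, a true claim has only false refutations, and a false claim above layer 0 has a true refutation. By induction on the layer, the author of a true claim can force a win, and so can the opponent of a false claim.

Suppose the seed yields $f(x)$. If the first debater defends $f(x)$, it can open with the true view. Otherwise every legal opening is false. In both cases the defender of $f(x)$ wins.

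The dialogue has $O(L'(W+B))$ bits. The student's first layer copies them, and its second layer reads the one question bit needed for the last claim. Its final position-wise map checks the moves and names the winner. ∎

### C.4 Proof of Proposition 2

We use the multilinear form of the protocol of [25]; see [26, Section 4.6]. Consider a layered arithmetic circuit over $\mathbb F_p$ with fan-in two, size $S$ and depth $D$. Its output has a public-coin interactive proof with $O(D\log S)$ field elements, perfect completeness and soundness error $O(D\log S/p)$. The verifier accesses the input only by evaluating its multilinear extension at one point $z$, which is determined by the transcript.

The function $F$ has such a circuit of size $\mathrm{poly}(n)$ and depth $O(\log n)$, whose input is $x$ padded with constants to length $2^d$, where $d=O(\log n)$. A prime $p=\Theta(\log^2n)$ makes the soundness error at most $0.1$. The student supplies the public coins by sampling tokens. At the last turn, its first layer copies the transcript.

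The constants contribute a known term to the multilinear extension. Represent $z_\nu$ and $1-z_\nu$ by integers $a_\nu,b_\nu\in\{1,\dots,p\}$, and let $j_\nu$ denote the binary digits of $j$. It remains to compute, modulo $p$, the integer

$$Q=\sum_{j=0}^{n-1}x^{(j)}\prod_{\nu=1}^{d}a_\nu^{\,j_\nu}b_\nu^{\,1-j_\nu}\le(2p)^d,$$

where $x^{(j)}$ is the $j$-th question bit. The logarithm of each product is affine in the digits of $j$. So $Q$ is a dot-product attention sum with values $x^{(j)}$, and the second layer computes it.

Take $\sigma=(2p)^{-d}/100=n^{-O(\log\log n)}$. Whenever $|\xi|<25$,

$$|Qe^{\sigma\xi}-Q|\le2Q\sigma|\xi|<\tfrac12.$$

Rounding therefore recovers $Q$ with probability above $0.99$. The final position-wise map reduces it modulo $p$ and runs the verifier's tests. The dialogue length and the width are $\mathrm{polylog}\,n$, and both error probabilities are below $1/3$. ∎
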